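# Motion Planning for a Team of Tethered Robots: Cable Length Matters Only at the Start and the Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any number of point robots in a polygonal workspace, joined to one another and to fixed anchors by an arbitrary network of cables. The cables have zero thickness and bounded length, and they may not cross obstacles, robots, each other or themselves. Suppose that the goal could be reached with unlimited cable, and that every cable is strictly shorter than its bound at the start and at the goal. We prove that the goal can then be reached within the bounds, with kinetic energy arbitrarily close to the optimum for unlimited cable. Thus such networks never lock, and reachability can be decided in polynomial time. The core result is that the taut length of every cable is a convex function of time along a least-energy motion, even when many robots meet at one point and wind around each other. For arrival time in place of energy, the bounds can have a real cost, but it is at most a factor of $\sqrt k$ for $k$ robots.

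## 1 Introduction

Tethers supply robots with power, communication and support. Once several tethered robots share a floor, each robot is a moving obstacle for every cable. A robot may catch another's tether, drag it along and release it later. The amount of cable in use then depends on the whole team, and a planner appears to need a length check for every cable at every instant.

Teshnizi and Shell (2021) found that these checks can be dropped for two robots joined by one cable that wraps only around fixed obstacles. If both robots follow locally shortest paths at constant speeds and arrive together, the consumed cable is a convex function of time. It is therefore enough to check the first and last configurations.

We show that this principle holds for any number of point robots and any network of non-crossing cables, including networks with cycles and with many anchors. The motions to use are those of least kinetic energy among all motions that weave the robots around each other and the obstacles in a given way. Theorem 1 says that every taut cable length is convex along such a motion. Theorem 2 concludes that length bounds which hold strictly at the start and the goal neither obstruct the team nor raise the infimum of its energy.

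The difficulty is that a least-energy motion is a limit of collision-free motions, and in the limit many robots may pass through one point. There the cable can be wound among them in an arbitrarily complicated way, so a case analysis of contacts is not available. We prove instead that a concave kink in the cable length would let a group of robots slip out of the collision, along the inside of a bend of the cable, and save energy. The saving is computed by an exact identity.

## 2 Related Work

For one robot and a fixed base, Yang et al. (2022) proved that locally shortest paths between admissible configurations respect the tether length. Their result and that of Teshnizi and Shell (2021) reflect a classical fact: the universal cover of a polygonal domain has nonpositive curvature, so distance in it is convex (Bridson and Haefliger 1999). That fact concerns fixed obstacles, and does not apply when cables bend around moving robots.

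Cables that are pushed by other robots were studied by Hert and Lumelsky (1996) and by Zhang and Pham (2019). There each robot has its own tether to a base, and a target cable layout can always be reached by driving along the target cable lines. Their concern is to do so with straight motions. Retracting and redeploying in this way is generally impossible when a robot is held by several cables. Cao et al. (2023) plan for several tethered vehicles and test cable lengths at sampled states along each candidate trajectory.

Least-energy motions of untethered planar agents, classified by braids, were studied by Hu et al. (2003). For point agents of equal mass in the empty plane, they are the shortest paths in the *braid space*. That space is conjectured to have nonpositive curvature (Allcock 2013; Panov and Petrunin 2016). We do not use this conjecture. Panov and Petrunin (2026) proved one of its consequences, that braid spaces have no geodesic loops. That statement also follows from Theorem 1, as we note in Section 4.4; this compares the statements only, and the methods may overlap. Theorem 1 is also a Euclidean analogue of Wolpert's (1987) convexity of hyperbolic lengths along Weil–Petersson geodesics.

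Finally, locking has been studied for linkages of rigid bars. Planar chains cannot lock (Connelly et al. 2003), but trees can (Biedl et al. 2002). For a single closed curve on a surface, Chambers and Liokumovich (2014) convert homotopies through short curves into isotopies through short curves. We need simultaneous control of every edge of a graph whose vertices move.

## 3 Problem Statement

The workspace $W\subset\mathbb R^2$ is a bounded connected open set. Its boundary consists of finitely many disjoint simple closed polygons and finitely many isolated points, the *anchors*. An unbounded workspace can be handled by adding a distant wall. Anchors and polygon vertices are called *posts*.

There are $k$ point robots with masses $m_1,\dots,m_k>0$. Their positions form a point of
$$C=\{z\in W^k : z_i\ne z_j \text{ for } i\ne j\},$$
and we measure velocities by $\|v\|^2=\sum_i m_i|v_i|^2$.

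**Definition 1 (State).** A *cable* is a simple arc whose two distinct ends are robots or anchors, and whose interior lies in $W$ and avoids the robots. A *network* is a finite set of labelled cables with pairwise disjoint interiors. A *state* is a point of $C$ together with a network. Start and goal states have polygonal cables.

**Definition 2 (Motion).** A *motion* from a state $\mathcal S$ is a family of states $\varphi_t(\mathcal S)$, $t\in[0,1]$. Here $\varphi_t$ is a continuous family of homeomorphisms of the plane that fix the complement of $W$, and $\varphi_0$ is the identity. If $z(t)$ is the path of the robots, the *energy* of the motion is
$$\int_0^1\|z'(t)\|^2\,dt ,$$
taken to be infinite if $z$ is not absolutely continuous. The *braid* of the motion is the homotopy class of $z$ in $C$ with its ends fixed.

**Definition 3 (Feasibility).** Each cable $\alpha$ has a bound $L_\alpha$. A state is *feasible* if every cable has length less than its bound. A motion is feasible if all of its states are.

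As in Teshnizi and Shell (2021), the shapes taken by the cables are part of the motion. The problem is to join two given feasible states by a feasible motion, using as little energy as possible.

## 4 The Solution Concept

In this section we ignore the bounds, minimize energy within a braid, and study the length of one taut cable.

### 4.1 Least-energy motions

Let $Y^\circ$ be the universal cover of $C$, based at the start positions. A point of $Y^\circ$ records the positions of the robots and the braid that led to them. Give $Y^\circ$ the length metric $d$ induced by $\|\cdot\|$, and let $Y$ be its completion. We call the points of $Y^\circ$ *regular*. At the other points, robots touch one another or the boundary of $W$.

The space $Y$ is polyhedral; it is a ramification in the sense of Panov and Petrunin (2016). To see this, triangulate $\overline W^{\,k}$ so that the complement of $C$ is a subcomplex, and subdivide barycentrically. Over each simplex, $Y$ has one copy for each component of the preimage in $Y^\circ$ of its open star. So $Y$ is a Euclidean simplicial complex with finitely many shapes of simplices. Every simplex is a face of a $2k$-dimensional one, whose interior is regular.

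Such complexes have the following properties (Bridson and Haefliger 1999, Chapter I.7).

- Any two points are joined by a shortest path.
- A locally shortest path on a compact interval consists of finitely many straight segments, each in a simplex.
- A small ball about a point $p$ is isometric to a ball about the apex of the tangent cone $T_p$.

The infimum of energy over paths from $x$ to $y$ is $d(x,y)^2$. It is attained in $Y$ by a shortest path run at constant speed, and this is what we mean by a *least-energy motion*.

We need a description of $T_p$. The *sites* of $p$ are the posts and the positions of the robots at $p$. Near a site, taken as the origin, the complement of $W$ agrees with a closed cone $K$. This cone is empty, or the origin alone, or a sector (possibly a half-plane). The regular part of $T_p$ is a connected covering space of the product, over all sites, of the configuration spaces of that site's robots in $\mathbb R^2\setminus K$. For $x\in T_p$, we write $x_i$ for the displacement of robot $i$ from its site. The distance from $x$ to the apex is $\|x\|$.

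### 4.2 Taut cables

Fix one cable of the start state. A path in $C$ extends to a motion, which carries the cable along. The isotopy class of the resulting cable, with the robots held fixed, depends only on the braid. So each $x\in Y^\circ$ determines such a class.

We use three standard facts about shortest paths in a homotopy class (Leiserson and Maley 1985; Maley 1990; Hershberger and Snoeyink 1994).

**(T1)** If contact with robots and with the boundary is allowed, the class has a unique shortest path, the *taut cable*. It is polygonal, and we count as a vertex every contact with a robot or post. It is characterized by having an angle of at least $\pi$ at each interior vertex. The angle is measured on the side where the cable passes, and may exceed $2\pi$. We call a vertex *loose* if this angle is exactly $\pi$. All other vertices, including the ends, are *firm*.

**(T2)** For $x'$ near $x$ in $Y^\circ$, the taut cable at $x'$ runs through all the firm vertices and some of the loose vertices of the taut cable at $x$. It does so in the same order, and passes each on the same side. This follows from the characterization in (T1).

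**(T3)** Since the cable is simple, the taut cable can be perturbed into a simple polygonal cable of the same isotopy class. This is done by shifting its segments slightly and joining them near the vertices, with an arbitrarily small change of length.

Let $\ell(x)$ be the length of the taut cable. The first lemma extends $\ell$ to collisions and deals with straight motions.

**Lemma 1.** *For each $p\in Y$ there is a polygonal path $P$, the* shadow *of the cable at $p$, with the following property. For every regular $x$ near $p$, moving each vertex of the taut cable at $x$ to its site gives $P$, up to parameterization. If $\ell(p)$ is defined as the length of $P$, then $\ell$ is continuous and convex on each closed simplex of $Y$.*

*Proof.* There are finitely many sites. So if three points are close enough to sites $a,b,c$ and are collinear in that order, then $b$ lies on the segment $ac$. Hence, for $x$ near $p$, each straight stretch between consecutive firm vertices is sent to a monotone traversal of a segment, whichever loose vertices are kept. By (T2), the resulting path is locally constant in $x$. The regular part of a small ball about $p$ is connected, so the path is constant there. This defines $P$.

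By (T2), $\ell$ is continuous on $Y^\circ$. Near a regular point $x$, it is bounded below by the length of the polygon through the firm vertices of $x$. That bound is a convex function of the robot positions and equals $\ell$ at $x$. A continuous function with such a local bound at every point is convex along straight segments. So $\ell$ is convex in the interior of each $2k$-simplex.

Partition this interior according to the orientations (left, right or collinear) of all triples of robots and posts. The parts are semialgebraic, so they have finitely many connected components. By (T2), the list of vertices of the taut cable is constant on each component. The number of vertices is therefore bounded on the interior of the simplex.

It follows that $\ell(x)\to\ell(p)$ as $x$ tends from this interior to any point $p$ of the closed simplex. Thus $\ell$ on the closed simplex is the continuous extension of a convex function. ∎

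### 4.3 Escaping from a collision

It remains to treat the instants at which a least-energy motion changes direction. We first compute the cost of steering one robot away from a collision while the others shrink radially into it.

**Definition 4 (Escape route).** An *escape route* in the unit direction $e$ is a unit-speed polygonal curve $c:[0,\infty)\to\mathbb R^2$ that ends in a ray of direction $e$. Its *delay* is
$$b(c)=u-\langle e,c(u)\rangle \quad\text{for all large } u .$$

**Lemma 2.** *Let $c$ be an escape route in direction $e$, and let $\varepsilon>0$. The curve*
$$\zeta(\tau)=\tau\, c\big(\varepsilon(1/\tau-1)\big),\qquad 0<\tau\le1,$$
*satisfies $\zeta(1)=c(0)$ and $\zeta(\tau)\to\varepsilon e$ as $\tau\to0$. Moreover,*
$$\int_0^1|\zeta'(\tau)|^2\,d\tau=|c(0)|^2+2\varepsilon\, b(c)+\varepsilon^2 .$$

*Proof.* The statements about the ends are immediate. Put $u=\varepsilon(1/\tau-1)$, so that $\tau=\varepsilon/(u+\varepsilon)$ and $\zeta'=c-(u+\varepsilon)c'$. Since $|c'|=1$, the integral equals
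$$\varepsilon\int_0^\infty\Big(\frac{|c|^2}{(u+\varepsilon)^2}-\frac{2\langle c,c'\rangle}{u+\varepsilon}+1\Big)du
=\varepsilon\Big[\,u-\frac{|c(u)|^2}{u+\varepsilon}\Big]_0^\infty .$$
For large $u$ we have $|c(u)|^2=(u-b(c))^2+\text{const}$. So the bracket tends to $2b(c)+\varepsilon$ at infinity. At zero it equals $-|c(0)|^2/\varepsilon$. ∎

The substitution is the classical projective symmetry $(\tau,z)\mapsto(1/\tau,\,z/\tau)$ of free motion. Its use here is that the cost depends on the route only through its starting point and its delay, however much the route winds.

**Definition 5 (Hook).** A *hook* is a simple polygonal line $\Lambda$ whose two ends are rays, with unit directions $e^-$ and $e^+$ such that $w=e^-+e^+\neq0$. We allow $e^-=e^+$. The *inside* $S$ of the hook is the closed side of $\Lambda$ that does not contain $-sw$ for large $s$. The *excess* of the hook is
$$f(\Lambda)=\operatorname{length}\big(\Lambda\text{ from }q^-\text{ to }q^+\big)-\langle e^-,q^-\rangle-\langle e^+,q^+\rangle ,$$
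where $q^\pm$ are points far out on the two rays. It does not depend on their choice.

Since $\langle w,e^\pm\rangle>0$, the part of $S$ in any half-plane $\langle w,\cdot\rangle\le h$ is bounded. We also have
$$0\in S\ \Longrightarrow\ f(\Lambda)\ge0. \tag{1}$$
Indeed, the ray from $0$ in direction $-w$ then meets $\Lambda$ at some point $q$. The parts of $\Lambda$ from $q$ to $q^\pm$ have lengths at least $\langle e^\pm,q^\pm-q\rangle$, so $f(\Lambda)\ge-\langle w,q\rangle\ge0$.

**Lemma 3.** *Let $x,y$ be regular points of $T_p$, joined by a piecewise smooth regular path. Take one site as the origin, and let $K$ be its cone. Let $\Lambda_x,\Lambda_y$ be hooks that avoid the robots of this site at $x$ and at $y$ respectively. Suppose that:*

1. *a compactly supported isotopy $\varphi_\sigma$ of $\mathbb R^2\setminus K$, $\sigma\in[0,1]$, moves these robots along the given path and takes $\Lambda_x$ to $\Lambda_y$;*
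2. *the inside of $\Lambda_x$ misses $K$, and the set $I$ of this site's robots inside it is nonempty;*
3. *$F=f(\Lambda_x)+f(\Lambda_y)$ is negative.*

*Then, with $m_I=\sum_{i\in I}m_i$,*
$$d(x,y)^2\le 2\|x\|^2+2\|y\|^2-\tfrac14\, m_I F^2 .$$

*Proof.* Let $S_x$ and $S_y=\varphi_1(S_x)$ be the two insides. They agree outside a bounded set.

*Choosing routes.* Take $q^\pm$ far out on the common rays. For $a\in S_x$, let $b^\pm(a)$ be the distance within $S_x$ from $a$ to $q^\pm$, minus $\langle e^\pm,q^\pm\rangle$. This is the delay of the route that takes a shortest path to $q^\pm$ and then follows the ray.

On $\Lambda_x$ between $q^-$ and $q^+$ we have $b^-+b^+\le f(\Lambda_x)$, by travelling along the hook. The region $S_x$ is a simply connected polygonal domain, so $b^\pm$ are convex along segments in it. Each $x_i$ with $i\in I$ lies on a chord of $S_x$ perpendicular to $w$, whose ends are on $\Lambda_x$ between $q^-$ and $q^+$. Hence
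$$b^-(x_i)+b^+(x_i)\le f(\Lambda_x).$$
The same holds for $y$. Multiply by $m_i$ and add. For one of the two directions $e\in\{e^-,e^+\}$, we obtain routes $c_i^x$ in $S_x$ from $x_i$, and $c_i^y$ in $S_y$ from $y_i$, such that
$$\sum_{i\in I}m_i\big(b(c_i^x)+b(c_i^y)\big)\le \tfrac12 m_IF. \tag{2}$$

Perturb the routes into the interiors of $S_x$ and $S_y$, in general position, so that no two robots are at the same point for the same parameter $u$. We may assume that all routes end in one thin open half-strip $H\subset S_x\cap S_y$ of direction $e$, outside the support of $\varphi$. This changes (2) by an arbitrarily small amount. We suppress that amount, since it can be sent to zero in the final inequality.

*The competing motion.* Let $x(u)$ be the regular path that starts at $x$, moves each $i\in I$ along $c_i^x$, and keeps every other robot still. Define $y(u)$ likewise. Put $\varepsilon=-F/4$ and $u(\tau)=\varepsilon(1/\tau-1)$, and consider the two paths
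$$\tau\mapsto\tau\,x(u(\tau)),\qquad \tau\mapsto\tau\,y(u(\tau)),\qquad 0<\tau\le1. \tag{3}$$
By Lemma 2 and (2), their total energy is at most
$$\|x\|^2+\|y\|^2+m_I(\varepsilon F+2\varepsilon^2)=\|x\|^2+\|y\|^2-\tfrac18m_IF^2 . \tag{4}$$
In particular both have finite length, and so have limits in $T_p$ as $\tau\to0$. In both limits the robots of $I$ are at $\varepsilon e$ and the others are at their sites.

*The two limits coincide.* This needs an argument, because points of $T_p$ also record braids. Let $Q$ be the configuration space of the robots of $I$ in the interior of $S_x$. For $\sigma\in[0,1]$ and $a\in Q$, let $\Psi(\sigma,a)$ be the configuration in which the robots of $I$ are at $\varphi_\sigma(a)$, and all other robots are where the given path puts them at time $\sigma$. This configuration is collision-free.

Fix $u_0$ so large that all routes have reached their final rays in $H$. The path
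$$x(u_0)\to x\to y\to y(u_0)$$
projects to the image under $\Psi$ of a path in $[0,1]\times Q$. Its $Q$-component starts and ends with all robots of $I$ in $H$.

Both $H$ and the interior of $S_x$ are open discs, so the inclusion induces a homotopy equivalence of their configuration spaces. The $Q$-component is therefore homotopic, with fixed ends, to a smooth path $\eta$ that stays in $H$. Thus $x(u_0)$ is joined to $y(u_0)$ in $T_p$ by a path on which the robots of $I$ follow $\eta$ and the others follow the given path.

For $u\ge u_0$, translate $\eta$ by $(u-u_0)e$. It stays in $H$, so we get a continuous family of regular paths from $x(u)$ to $y(u)$, all of the same length. Hence $d(x(u),y(u))$ is bounded. After scaling by $\tau$, the distance between the two paths in (3) tends to zero.

The two paths therefore join into one path from $x$ to $y$, of duration $2$. Its squared length is at most twice its energy, and (4) gives the lemma. ∎

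### 4.4 Convexity

**Theorem 1 (Convexity).** *Let $\gamma$ be a locally shortest path in $Y$, run at constant speed; for example, a least-energy motion. Then, for every cable, the taut length $\ell(\gamma(t))$ is a convex function of $t$.*

*Proof.* By Lemma 1, $\ell\circ\gamma$ is continuous, and it is convex on each of finitely many consecutive intervals. If it is not convex, it has a concave kink, say at time $0$. Put $p=\gamma(0)$. Then there is $\kappa>0$ such that, for all small $t>0$,
$$\ell(\gamma(-t))+\ell(\gamma(t))\le2\ell(p)-2\kappa t .$$
Below, constants do not depend on $t$.

By Lemma 1 there are regular points $x$ and $y$, within $t^2$ of $\gamma(-t)$ and $\gamma(t)$, with
$$\ell(x)+\ell(y)\le 2\ell(p)-\kappa t. \tag{5}$$
Join them by a piecewise smooth regular path that stays within $O(t)$ of $p$. If $v$ is the speed of $\gamma$, then in $T_p$
$$\|x\|=vt+O(t^2),\qquad \|y\|=vt+O(t^2),\qquad d(x,y)=2vt+O(t^2). \tag{6}$$

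*Locating the deficit.* Let $P$ be the shadow at $p$. By (5) it has positive length. Call its two ends, and the vertices at which it changes direction, its *corners*. At an interior corner, the unit directions $e^-,e^+$ towards the neighbouring corners satisfy $e^-+e^+\ne0$.

Fix $\rho>0$ so that the disc of radius $3\rho$ about each site contains no other site, and meets the complement of $W$ exactly in that site's cone. On each edge of $P$ between consecutive corners, draw the perpendicular lines at distance $\rho$ from its two ends.

All along the path from $x$ to $y$, the taut cable follows $P$ within $O(t)$. The corresponding segment of the cable crosses each of these lines transversally. The crossings cut the cable into one *piece* for each corner and one middle part for each edge. By (T2), each piece varies continuously along the path and keeps its homotopy class relative to the moving robots.

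Each middle part joins two parallel lines, so it is at least as long as the matching part of $P$. Define the excess of a piece as its length minus $2\rho$ at an interior corner, and its length minus $\rho$ at an end. By (5), there is a corner at which
$$\text{excess of the piece at }x\;+\;\text{excess of the piece at }y\ \le\ -\kappa' t, \tag{7}$$
where $\kappa'$ is $\kappa$ divided by the number of corners. Take this corner as the origin, and let $K$ be its cone. Use (T3) to make both pieces simple, with a negligible change of length.

*An interior corner.* Extend each piece by rays in the directions $e^-$ and $e^+$. This gives hooks $\Lambda_x,\Lambda_y$ in $\mathbb R^2\setminus K$ whose excesses are those of the pieces.

The chord between the ends of a piece lies inside its hook and closes the piece into a simple loop. A robot of this site is inside the hook exactly when the loop encloses it. The same is true of the origin when $K\neq\emptyset$. The winding numbers of the loop about these points are constant along the path from $x$ to $y$. So the two loops enclose the same points, and they have the same orientation if they enclose any.

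Suppose that $K\ne\emptyset$ and the origin is enclosed. Then both excesses are nonnegative by (1), contrary to (7). Since $K$ is connected and misses the hooks, it follows that both insides miss $K$.

Suppose next that no robot is enclosed. Then the piece is homotopic to its chord. The chord has length $\rho|e^--e^+|+O(t)$, while the piece has length at least $2\rho-O(t)$. As $|e^--e^+|<2$, this contradicts tautness. So the insides contain a nonempty set $I$ of robots.

*An end corner.* The cable does not end at an anchor here, since both pieces would then have length at least $\rho$, contrary to (7). So it ends at a robot $i$. Extend each piece by a ray in the direction of the adjacent edge of $P$, and take the boundary of a thin polygonal neighbourhood of the result. This is a hook with $e^-=e^+$. Its inside misses $K$ and contains only robot $i$. Its excess is arbitrarily close to twice that of the piece.

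*The contradiction.* In both cases, bend the rays of $\Lambda_y$ very gradually, far from the origin, until they coincide with those of $\Lambda_x$. This changes the excess arbitrarily little. When $e^-=e^+$, the two rays come in the same order on both hooks because the orientations agree, so $\Lambda_y$ remains simple.

Carry $\Lambda_x$ along the path from $x$ to $y$. The result is homotopic to $\Lambda_y$ by a compactly supported homotopy that avoids $K$ and the robots. Simple proper arcs in a surface that are homotopic with fixed ends are ambient isotopic with fixed ends (Epstein 1966). Applying this in a large disc gives the isotopy required by Lemma 3.

That lemma now applies with $F\le-\kappa't/2$. With (6) it gives
$$4v^2t^2\le4v^2t^2-\tfrac1{16}\big(\min_i m_i\big)\kappa'^2t^2+O(t^3),$$
which is false for small $t$. ∎

The cable in Theorem 1 need not be physically present. For instance, let $\gamma$ be a locally shortest path in the braid space of the empty plane that returns to its starting point. Add three distant anchors surrounding the robots, and imagine straight cables from them to robot $i$. By convexity, the robot is never farther from any anchor than at the start, so it does not move. This recovers the theorem of Panov and Petrunin (2026), for arbitrary masses.

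## 5 From Taut Cables to Feasible Motions

Theorem 1 concerns limits in which robots and cables touch. We now produce motions in the sense of Definition 2, beginning and ending with the given slack cables. The first step is to rearrange cables while the robots stand still.

**Lemma 4.** *Let $B$ be a closed simple polygon, let $\alpha$ be an arc of its boundary, and let $g$ be the shortest path in $B$ between the ends of $\alpha$. Then $\alpha$ can be moved to $g$ through simple polygonal arcs in $B$, with fixed ends and nonincreasing length.*

*Proof.* First suppose that an arc and one straight base bound a simple polygon. Triangulate it, and root the dual tree at the triangle on the base. Remove leaf triangles one at a time, by moving the free vertex linearly to the opposite side. This sweeps the arc to the base, keeps it simple, and does not lengthen it.

In general, $\alpha$ and $g$ coincide or bound a simple polygon between consecutive contacts. Treat these pockets separately. The interior vertices of a pocket's $g$-side are reflex, because $g$ is shortest. If that side is a single edge, use the sweep.

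Otherwise, extend its first edge into the pocket until it meets the boundary. It meets $\alpha$, since meeting $g$ would give a shortcut. Sweep the initial part of $\alpha$ onto the extended edge. The remaining pocket has fewer edges on $g$, and induction finishes the proof. ∎

**Lemma 5.** *Let $N$ and $N'$ be polygonal networks on the same robot positions, isotopic with the robots fixed. For every $\delta>0$, both can be moved to one common polygonal network, with the robots fixed, so that no cable ever exceeds its initial length by more than $\delta$.*

*Proof.* We make finitely many moves by Lemma 4 and finitely many arbitrarily small perturbations. First put the two networks in general position with respect to each other.

Suppose that a cable of $N$ crosses a cable of $N'$. These two cables can be made disjoint by isotopy. By the bigon criterion for arcs (Farb and Margalit 2012, Section 1.2), subarcs of them bound a disc $B$ with no robot, anchor or obstacle inside. The corners of $B$ are two crossings, or one crossing and a common end.

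Choose such a disc minimal under inclusion. Then no cable enters it. Indeed, a cable can enter only through the side belonging to the other network. It must then leave through that side or stop at the common end, and either way it cuts off a smaller disc.

By Lemma 4, move both sides of $B$ to the shortest path between its corners. Each network remains embedded. Then perturb the two sides past each other. This lowers the number of crossings, so we may continue until none remain.

Now each cable of $N$ and its counterpart in $N'$ bound a disc free of robots, anchors and obstacles. Any other cable in that disc is parallel to them, with the same ends. Each family of parallel cables forms a stack, and its members in $N$ and in $N'$ occur in the same order, because the networks are isotopic.

Two adjacent cables of a stack that belong to different networks can be exchanged, or made to coincide, by Lemma 4. Exchange them until every cable is next to its counterpart, and then merge each pair. ∎

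**Theorem 2 (Only the start and the goal matter).** *Let $\mathcal S_0$ and $\mathcal S_1$ be feasible polygonal states, joined by a motion of energy $E$ that need not respect the bounds. For every $\delta>0$, they are joined by a feasible motion with the same braid and with energy at most $E+\delta$. Its robot paths are piecewise linear.*

*Proof.* Lift the given motion to a path in $Y^\circ$ from $x$ to $y$, so that $d(x,y)^2\le E$. Let $\gamma$ be a shortest path from $x$ to $y$. By Theorem 1, for each cable $\alpha$ and all $t$,
$$\ell_\alpha(\gamma(t))\le\max\{\ell_\alpha(x),\ell_\alpha(y)\}<L_\alpha .$$

*Removing collisions.* Choose a $2k$-simplex containing each segment of $\gamma$. Shrink the segment towards the barycentre of that simplex by the factor $1-s$, which makes it regular. At each breakpoint $p$, join the two adjacent ends by a fixed regular polygonal path in $T_p$, scaled by $s$. Join the first and last ends straight to $x$ and $y$.

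As $s\to0$, these paths converge to $\gamma$, and their lengths converge to $d(x,y)$. They lie in a fixed finite union of closed simplices, on which every $\ell_\alpha$ is continuous by Lemma 1. So for small $s$, running at constant speed, we get a regular piecewise linear path $z(t)$ from $x$ to $y$. Its energy is less than $d(x,y)^2+\delta/2$, and $\ell_\alpha(z(t))<L_\alpha$ for all $\alpha$ and $t$.

*A feasible network at each instant.* The point $z(t)$ determines an isotopy class of networks. By (T3), for each $\alpha$ the class contains a polygonal network in which $\alpha$ is shorter than $L_\alpha$. In the common network given by Lemma 5, each cable is nearly as short as the shorter of its two versions. Applying that lemma repeatedly gives a feasible polygonal network in the class.

*Joining the instants.* Such a network stays embedded and feasible for nearby times, if we simply move the ends of its cables with the robots. By compactness, $[0,1]$ splits into finitely many intervals, each covered by one such feasible motion.

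Where two intervals meet, we have two feasible isotopic networks on the same robot positions. Pause the robots and pass from one to the other through the common network of Lemma 5. The bounds are strict, so this can be done feasibly. Do the same at times $0$ and $1$ to connect with $\mathcal S_0$ and $\mathcal S_1$. The pauses can be arbitrarily brief, so fitting them into unit time adds less than $\delta/2$ to the energy. ∎

**Corollary 1 (No locking).** *Two feasible polygonal states are joined by a feasible motion if and only if they are joined by some motion. For rational input coordinates, this can be decided in time polynomial in the total size of the input, including the number of robots.*

*Proof.* The first statement is Theorem 2. For the second, Colin de Verdière and de Mesmay (2014) test in polynomial time whether two polygonal embeddings of a graph are isotopic in the plane with finitely many points removed.

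To apply their test, replace each obstacle by a point inside it. If the cyclic orders of the cables at some anchor differ, the answer is no. Otherwise, surround each anchor by a small cycle, attach its cables to that cycle, and treat the anchor as a removed point. The resulting graphs are isotopic exactly when the states are joined by a motion. ∎

Teshnizi and Shell (2021) prescribe only the destinations of the robots. The corresponding statement is as follows.

**Corollary 2 (Free cable layout).** *Let $x\in Y^\circ$ represent a feasible polygonal start state, and let destinations in $C$ be given. The infimum of energy over feasible motions to these destinations is*
$$\inf\big\{\,d(x,y)^2:\ y\in Y^\circ\text{ lies over the destinations, and }\ell_\alpha(y)<L_\alpha\text{ for all }\alpha\,\big\}.$$

*Proof.* Every feasible motion ends at such a point $y$. Conversely, each such $y$ carries a feasible polygonal network, as in the proof of Theorem 2, and that theorem applies. ∎

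A planner may therefore search over braids, optimize each as if there were no cables, and test the lengths only at the goal.

## 6 Why Energy and Not Time?

For the tethered pair of Teshnizi and Shell (2021), the same motion also minimizes the arrival time. This changes once robots interact. Suppose that each robot has speed at most $1$. For two feasible polygonal states joined by some motion, let $T$ be the infimum of the durations of all such motions. Let $T_L$ be the infimum over feasible ones.

**Proposition 1.** *We always have $T_L\le\sqrt k\,T$. There is an instance with two robots and one cable in which $T_L>T$.*

*Proof.* Take all masses equal to $1$. A motion of duration $T'$ has length at most $\sqrt k\,T'$ in $Y$. Run the path from the proof of Theorem 2 at unit speed in $Y$. Then no robot exceeds speed $1$, which proves the bound.

For the example, put an anchor at $(10,0)$, with no obstacle nearby. Robot 1 starts at $(2,0)$, joined to the anchor by a straight cable. Robot 2 starts at $(0,0)$. At the goal, robot 2 is at $(2,0)$ and robot 1 is at
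$$q=\big(1+\cos\tfrac\pi6,\ \sin\tfrac\pi6\big).$$
The goal cable passes just below robot 2, bends around it and continues to $q$. Its length is close to $8+2\sin\frac{\pi}{12}<8.6$. Let the bound be $8.75$.

Robot 2 needs time $2$. This time can be approached: the robots meet near $(1,0)$ at time $1$, robot 1 circles robot 2 closely, and both go on to their goals. So $T=2$.

Now take any motions whose durations tend to $2$. Robot 2 then converges to the trajectory $(t,0)$. The angle subtended by the cable at robot 2 changes continuously from $0$ to more than $\pi$ in absolute value. So at some time robot 2 lies on the segment from robot 1 to the anchor.

In the limit along a subsequence, robot 1 is at a point $(a,0)$ at a time $t\ge a$. Its speed limit gives $t\ge2-a$, so $t\ge1+|a-1|$. It must still reach $q$, and therefore
$$1-|a-1|\cos\tfrac\pi6\ \le\ |q-(a,0)|\ \le\ 2-t\ \le\ 1-|a-1| .$$
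This forces $a=1$, where the cable has length at least $9$. Hence motions of duration close to $2$ are infeasible, and $T_L>2$. ∎

## 7 Conclusion

For point robots and non-crossing cables of zero thickness in a polygonal workspace, length bounds that hold strictly at the start and the goal affect neither reachability nor the infimum of energy. This holds for any number of robots, any masses and any network. The reason is that every taut cable length is convex along a least-energy motion, including through collisions.

Corollary 1 decides in polynomial time whether a feasible motion exists, but we give no bound on the time needed to construct one. We also do not show that the least-energy motion in a braid is unique, or that the factor $\sqrt k$ for arrival time is sharp. Robots or cables of positive width are outside the scope of the argument.

## References

Allcock D (2013) Completions, branched covers, Artin groups and singularity theory. Duke Mathematical Journal 162.

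Biedl T, Demaine E, Demaine M, et al. (2002) A note on reconfiguring tree linkages: trees can lock. Discrete Applied Mathematics 117.

Bridson MR, Haefliger A (1999) Metric Spaces of Non-Positive Curvature. Springer.

Cao M, et al. (2023) NEPTUNE: nonentangling trajectory planning for multiple tethered unmanned vehicles. IEEE Transactions on Robotics 39. arXiv:2212.01536.

Chambers GR, Liokumovich Y (2014) Converting homotopies to isotopies and dividing homotopies in half in an effective way. Geometric and Functional Analysis 24.

Colin de Verdière É, de Mesmay A (2014) Testing graph isotopy on surfaces. Discrete & Computational Geometry 51.

Connelly R, Demaine ED, Rote G (2003) Straightening polygonal arcs and convexifying polygonal cycles. Discrete & Computational Geometry 30.

Epstein DBA (1966) Curves on 2-manifolds and isotopies. Acta Mathematica 115.

Farb B, Margalit D (2012) A Primer on Mapping Class Groups. Princeton University Press.

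Hershberger J, Snoeyink J (1994) Computing minimum length paths of a given homotopy class. Computational Geometry 4.

Hert S, Lumelsky V (1996) The ties that bind: motion planning for multiple tethered robots. Robotics and Autonomous Systems 17.

Hu J, Prandini M, Sastry S (2003) Optimal coordinated motions of multiple agents moving on a plane. SIAM Journal on Control and Optimization 42.

Leiserson CE, Maley FM (1985) Algorithms for routing and testing routability of planar VLSI layouts. In: Proceedings of the 17th ACM Symposium on Theory of Computing.

Maley FM (1990) Single-Layer Wire Routing and Compaction. MIT Press.

Panov D, Petrunin A (2016) Ramification conjecture and Hirzebruch's property of line arrangements. Compositio Mathematica 152. arXiv:1312.6856.

Panov D, Petrunin A (2026) Braid spaces have no geodesic loops. arXiv:2610.27437.

Teshnizi RH, Shell DA (2021) Motion planning for a pair of tethered robots. arXiv:2102.13212.

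Wolpert SA (1987) Geodesic length functions and the Nielsen problem. Journal of Differential Geometry 25.

Yang T, Xiong R, Wang Y (2022) Efficient distance-optimal tethered path planning in planar environments: the workspace convexity. arXiv:2208.03969.

Zhang X, Pham QC (2019) Planning coordinated motions for tethered planar mobile robots. Robotics and Autonomous Systems 118. arXiv:1905.07873.
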